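\documentclass{article}
\usepackage{amsmath,amssymb,a4}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{conj}[defi]{Conjecture}
\newtheorem{examp}[defi]{Example}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\Ts}{T}
\DeclareMathOperator{\DT}{DT}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}

\begin{document}

\title{On SAT representations of doped Tseitin constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A system of XOR-constraints is ``doped'' by adding a new variable to each equation. This turns $A \cdot x = 0$ into $A \cdot x = z$, so that equations can be switched on and off by partial assignments. Gwynne and Kullmann used doping as a device in a proof. We ask what it costs: how much larger can the shortest arc-consistent CNF-representation (AC-representation) become? We consider the read-twice systems, where each variable occurs in at most two equations. These are the Tseitin systems of graphs.

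  The satisfiable Tseitin system of a square grid with $n$ edges has a propagation-complete representation of size $O(n^3)$. We prove that after doping every AC-representation, with arbitrary auxiliary variables, has size at least $2^{n^{1/10-o(1)}}$. It follows that for \emph{every} read-twice system of length $\ell$ and incidence treewidth $t$, the shortest AC-representation of the doped system has size between $2^{t^{\Omega(1)}}$ and $2^{O(t)} \ell^{O(1)}$. The upper bound follows from known results. The lower bound also holds when unit-clause propagation is replaced by resolution of any fixed asymmetric width.

  We also obtain that the odd-factor function needs monotone circuits of size $2^{n^{1/10-o(1)}}$ already on the subgraphs of an $n$-vertex apex graph. The main tool is a spread lemma for assignments to closed curves in the plane, which tolerates the linear dependencies arising where curves cross.
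\end{abstract}

\tableofcontents

\section{Introduction}

Let $S$ be a system of linear equations over $\mathbb{Z}_2$. A SAT solver receives $S$ through a CNF-representation $F$, which may use auxiliary variables. One wants $F$ to be ``arc-consistent'' (AC): after any partial assignment to the variables of $S$, unit-clause propagation should detect inconsistency and find the forced assignments. Gwynne and Kullmann \cite{GK13} proved that polynomial size cannot be achieved in general. Their proof passes from $S$ to the \emph{doped} system $\D(S)$, in which each equation has one additional variable of its own.

Doping is a natural modelling step. The new variables are the selectors of soft XOR-constraints, the outputs of a linear map, or the syndrome bits of a code. The operation also looks harmless, since it only attaches leaves to the incidence graph. So we ask:
\begin{quote}
  If $S$ has a short AC-representation, when does $\D(S)$ have one?
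\end{quote}
We answer this, up to a polynomial in the exponent of the size, for the \emph{read-twice} systems, where each variable occurs in at most two equations. The basic case is the Tseitin system $\Ts(G)$ of a graph $G$, with a variable $x_e$ for each edge and an equation for each vertex $v$:
\[
  \Ts(G):\ \bigoplus_{e \ni v} x_e = 0, \qquad\qquad
  \DT(G):\ \bigoplus_{e \ni v} x_e = z_v .
\]
For $\Ts(G)$, large treewidth need not be an obstacle: all planar graphs have representations of cubic size. For the doped system $\DT(G)$ we show that it always is.

\subsection{The lower bound}

Let $\Gamma_t$ be the $t \times t$ grid. Our main result (Theorem \ref{thm:grid}) says that AC-representations of $\DT(\Gamma_t)$ have size at least $2^{t^{1/5-o(1)}}$. The bound passes from a minor of $G$ to $G$, and so the grid-minor theorem extends it to all graphs of large treewidth (Theorem \ref{thm:tw}).

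The hard partial assignments cut $k^2$ disjoint holes into the grid. Outside the holes all $z_v$ are set to $0$, which forces the sum over the boundaries of the holes to be even. These boundaries get random values with odd sum. The holes form a $k \times k$ array, and the shape of each depends on two random numbers, one belonging to its row and one to its column. We show that a small circuit can in effect keep track of only a fraction of these $2k$ numbers, and so never sees the contradiction.

The difficulty lies in the shapes which are not chosen. To discard one of the numbers, we need the alternative shapes to be independent trials. In the plane they are not independent.

\begin{examp}
  Suppose the boundaries of two possible holes cross and enclose a region in which all $z_v$ are $0$. Then the sum along a piece of the first boundary equals the sum along a piece of the second. So the values on one boundary give information about the other.
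\end{examp}

We arrange the shapes so that no point lies on three boundaries, and show in Lemma \ref{lem:spread} that this can replace independence.

\subsection{Upper bounds}

The upper bounds which we need follow from known methods. Planar Tseitin systems have propagation-complete representations of cubic size (Corollary \ref{cor:planar}), and systems of length $\ell$ and incidence treewidth $t$ have such representations of size $2^{O(t)} \ell^{O(1)}$ (Lemma \ref{lem:twup}). The first shows that the hardness of $\DT(\Gamma_t)$ is caused by doping alone. The second shows that our lower bound has the right form. The restriction to two occurrences is necessary: with three, there are systems of linear treewidth which stay easy after doping (Example \ref{exp:three}).

\subsection{Literature review}

\subsubsection{Translations to CNF}

The connection between AC-representations and monotone circuits is due to \cite{BKNW09} and was developed in \cite{GK13,GK14}. Laitinen, Junttila and Niemel\"a simulate equivalence reasoning by unit-clause propagation \cite{LJN12}, and obtain AC-representations of polynomial size for bounded treewidth \cite{LJN13}. Conjecture 11.1 of \cite{GK13} asks for propagation-completeness, with incidence treewidth as the parameter. Representations of the conjectured size follow from \cite{Dar01,KS19}. Our Theorem \ref{thm:tw} is a converse for doped read-twice systems.

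\subsubsection{Hard XOR-systems}

The lower bound of \cite{GK13} is quasi-polynomial and rests on the odd-factor function \cite{BGW99}. Exponential monotone bounds for linear systems were obtained by lifting \cite{GGKS20,GKRS19}. The closest earlier result is the exponential bound of \cite{CGRSS25} for odd factors in $K_{n,n}$, which makes $\Ts(K_{n,n})$ hard. Through minors it applies to graphs with large clique minors. However $\DT(\Gamma_t)$ is the Tseitin system of a grid plus one vertex, and this graph has no $K_6$-minor. The usual XOR crossover gadget does not help either, since it leaves the class of read-twice systems.

For DNNF, lower bounds in terms of treewidth are known for Tseitin systems of bounded degree \cite{dCM21}. They cannot carry over to AC-representations, since they already hold for the undoped grid.

\subsubsection{Methods}

We use Razborov's approximation method \cite{Raz85}, in the form based on robust sunflowers and spread families \cite{Ros14,ALWZ21,CKR22}. Choosing one of several copies of a variable by a pointer is the idea of the index gadget, as in \cite{GGKS20}. Spread lemmas under limited independence appear in \cite{CFMSY26,She26}; our edge variables are not even $4$-wise independent. The last step of our spread lemma is Shearer's entropy inequality \cite{CGFS86}, applied in the spirit of the bounds for read-$k$ families \cite{GLSS15}. The new ingredients are the planar construction and the second-moment estimate for crossing curves.

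\subsection{Overview on results}

After the definitions in Section \ref{sec:prelim}, Section \ref{sec:cc} reduces the problem to monotone circuits. Section \ref{sec:crosses} constructs the holes, Section \ref{sec:spread} proves the spread lemma, and Section \ref{sec:lower} derives the bound for grids. Section \ref{sec:upper} collects the upper bounds. Section \ref{sec:tw} gives the characterisation by treewidth and the application to apex graphs, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We use the terminology of \cite{GK13}. Logarithms have base $2$, and $[m] := \{1,\dots,m\}$. For a clause-set $F$, the number of literal occurrences is $\ell(F)$, and $\vp * F$ is the result of applying the partial assignment $\vp$.

A \textbf{system} is a finite set $S$ of non-empty XOR-constraints. Its length $\ell(S)$ is the number of variable occurrences, and $\tw(S)$ is the treewidth of its incidence graph. By $X_0(S)$ we denote the clause-set obtained by replacing each equation by its prime implicates. Graphs may have parallel edges but have no loops. We give all vertices charge $0$; other charges, if they leave the system satisfiable, amount to complementing some variables.

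A \textbf{representation} of $S$ is a clause-set $F$ whose satisfying assignments, projected to $\var(S)$, are the solutions of $S$. For $\kappa \ge 1$, it has \textbf{relative w-hardness} at most $\kappa$ if every unsatisfiable $\vp * F$ with $\var(\vp) \sse \var(S)$ has a resolution refutation in which each step has a parent of length at most $\kappa$.

The class $\PC$ of \textbf{propagation-complete} clause-sets consists of those $F$ where, for every partial assignment $\vp$, unit-clause propagation on $\vp * F$ yields either the empty clause or a satisfiable clause-set without forced assignments. For an \textbf{AC-representation} this is required only when $\var(\vp) \sse \var(S)$. Thus representations in $\PC$ are AC, and AC-representations have relative w-hardness at most $1$. We prove lower bounds for bounded relative w-hardness and upper bounds for $\PC$.

\section{Conflict circuits and graph minors}
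\label{sec:cc}

\begin{defi}
  A \textbf{conflict circuit} for a system $S$ is a circuit of binary and's, binary or's and constants. It has inputs $[v = \ve]$ for $v \in \var(S)$ and $\ve \in \{0,1\}$, where a partial assignment $\vp$ sets $[v = \ve]$ to $1$ iff $\vp(v) = \ve$. The output must be $1$ iff $\vp$ has no extension to a solution of $S$. The least number of nodes of such a circuit is $\cc(S)$.
\end{defi}

For $\kappa = 1$ the next lemma is the dual form of Theorem 6.1 in \cite{GK13}. The extension to fixed $\kappa$ is also used there; we include the argument to display the dependence on $\kappa$.

\begin{lem}\label{lem:cc}
  If $F$ with $\ell(F) \ge 2$ represents a satisfiable system $S$ and has relative w-hardness at most $\kappa$, then $\cc(S) \le \ell(F)^{O(\kappa)}$.
\end{lem}
\begin{prf}
Call a clause over $\var(F)$ short if its length is at most $\kappa$. There are $N = \ell(F)^{O(\kappa)}$ short clauses. We mark them in $N$ rounds. A short clause $C$ is marked if unit-clause propagation reaches a conflict, starting from $\vp$ and the complements of the literals of $C$, and using $F$ and the clauses marked earlier. This is a monotone computation of size $\ell(F)^{O(\kappa)}$. The output says whether the empty clause is marked.

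Marked clauses follow from $F$ and $\vp$, so an output $1$ is correct. Conversely, consider a refutation of $\vp * F$ in which each step has a short parent. Following long parents backwards shows that each of its short clauses has an input derivation from axioms and earlier short clauses. Since input resolution and unit resolution refute the same clause-sets, all these short clauses get marked.
\end{prf}

Three operations on systems do not increase $\cc$. Assigning a variable fixes its two inputs. Projecting a variable away sets both inputs to $0$. Complementing a variable exchanges them.

\begin{lem}\label{lem:minor}
  If $H$ is a minor of $G$, then $\cc(\DT(H)) \le \cc(\DT(G))$.
\end{lem}
\begin{prf}
To delete an edge $e$, set $x_e = 0$. To delete an isolated vertex $v$, set $z_v = 0$. To contract $e = uv$, delete the edges parallel to $e$, set $z_u = 0$, and project $x_e$ away. This replaces the equations of $u$ and $v$ by their sum, which is the equation of the merged vertex with doping variable $z_v$.
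\end{prf}

\section{Crosses in the grid}
\label{sec:crosses}

Let $k = 2w+1$ be a sufficiently large odd number, and put
\[
  b := \lceil 8 k \log k \rceil, \quad m := 768\, b k, \quad
  s := 2m+2, \quad d := 2m^2, \quad P := 2d + (m+2)s .
\]
Since $\log(m+1) \le 3 \log k$ for large $k$, we have
\begin{equation}\label{eq:b}
  b \ge 3k + 2 + 2k \log(m+1).
\end{equation}
Fix $t \ge (k+1)P$, and note that $(k+1)P = O(k^5 \log^2 k)$.

We take the unit squares of $[0,t]^2$ as the vertices of $\Gamma_t$. An edge is identified with the unit segment shared by its two squares. A \emph{point} is an integer point in the interior of $[0,t]^2$.

\subsection{Crosses and dipoles}

The \emph{cells} are the elements $(i,j) \in [k]^2$. Their $k$ rows and $k$ columns are the \emph{lines}. For a cell $(i,j)$ and $r,c \in [m]$ let
\[
  h := 2((r-1)m + c) - ((i+j) \bmod 2) \in [d].
\]
The \textbf{cross} $Q(i,j,r,c)$ is the union of the two closed bars
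\begin{gather*}
  [-d-(m+1-r)s-c,\ d+rs+c] \times [-h,h],\\
  [-h,h] \times [-d-(m+1-c)s-r,\ d+cs+r],
\end{gather*}
translated by $(jP,iP)$. Its boundary is a simple closed polygon, called its \textbf{curve}.

Between the cells $(i,j)$ and $(i,j+1)$, for $1 \le j < k$, we place $m+1$ \textbf{terminals}: the squares with lower left corners $(jP+d+as,\ iP)$ for $a \in [m+1]$. For $r \in [m]$, the straight path in $\Gamma_t$ from terminal $r$ to terminal $r+1$ is the \textbf{dipole} with number $r$ between these two cells. Terminals and dipoles between $(i,j)$ and $(i+1,j)$ are defined in the same way, with the two coordinates exchanged. Schematically, two neighbouring crosses with the same $r$ divide the terminals between them as follows.

\begin{verbatim}
                +-+               +-+
                | |               | |
            +---+ +-------+ +-----+ +---+
            |       o o o | | o o       |
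            +---+ +-------+ +-----+ +---+
                | |               | |
                +-+               +-+
\end{verbatim}

A \textbf{label} is a line together with a number from $[m]$. The cross $Q(i,j,r,c)$ has the two labels $(\text{row } i, r)$ and $(\text{column } j, c)$. A dipole has one label, given by the line through its two cells and by its number.

A \textbf{choice} $o$ is a set of labels with pairwise different lines. These lines form its \emph{domain}, and $o$ is \emph{total} if $|o| = 2k$. A cross is \emph{selected} by $o$ if both its labels are in $o$. By $E(o)$ we denote the set of edges on the selected curves.

\begin{lem}\label{lem:geo}
  The following holds.
  \begin{enumerate}
  \item Every point lies on at most two curves.
  \item The crosses selected by a choice are pairwise disjoint. For a total choice they contain all terminals.
  \item A dipole shares an edge with a curve iff the cross belongs to one of the two cells of the dipole and has its label. They then share exactly one edge.
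  \end{enumerate}
\end{lem}
\begin{prf}
Every bar has half-width at most $d$, and extends more than $d$ but less than $P-d$ from its centre in both directions. A cross has two kinds of vertical sides. The sides along its vertical bar have abscissae $jP \pm h$. The others are the two ends of its horizontal bar. The right end of $Q(i,j,r,c)$ and the left end of $Q(i,j+1,r,c')$ have abscissae
\begin{equation}\label{eq:ends}
  jP + d + rs + c \qquad\text{and}\qquad jP + d + (r+1)s - c' .
\end{equation}

For Part 1 we check that vertical sides of different crosses are disjoint. Sides of the first kind are within distance $d$ of a multiple of $P$, and ends are not. The value $h$ distinguishes the crosses of a cell, and its parity distinguishes neighbouring cells, while vertical bars of other cells do not meet. Ends in the same row have different abscissae by \eqref{eq:ends} and $s = 2m+2$, and ends in different rows do not meet. By symmetry, horizontal sides of different crosses are disjoint too. So a point lies on a vertical side of at most one cross, and on a horizontal side of at most one.

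For Part 2, bars of different cells can only meet if they are parallel and their cells are neighbours in that direction. Say they are horizontal. If both are selected, they have the same $r$, and the first number in \eqref{eq:ends} is smaller than the second. So they are disjoint. Moreover the left bar contains the terminals $1,\dots,r$, and the right bar the terminals $r+1,\dots,m+1$.

For Part 3, dipole $r$ between $(i,j)$ and $(i,j+1)$ consists of the segments $\{a\} \times [iP,iP+1]$ for the integers $a$ with $jP+d+rs < a \le jP+d+(r+1)s$. The only sides containing such a segment are the ends \eqref{eq:ends} with this $r$, and each contains one. Columns are symmetric.
\end{prf}

\subsection{Random solutions}

A \textbf{seed} is a point or a dipole. We associate with a point the four edges ending in it, and with a dipole its own edges. Give the seeds independent uniform bits, and let $x_e$ be the sum of the bits of the seeds associated with $e$. Together with $z_v := \bigoplus_{e \ni v} x_e$ this is a random solution of $\DT(\Gamma_t)$. Unless stated otherwise, $\Pr$ refers to it.

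The four edges of a point form a cycle of $\Gamma_t$, and a dipole is a path between terminals. Hence
\begin{equation}\label{eq:z}
  z_v = 0 \quad\text{whenever $v$ is not a terminal.}
\end{equation}

Fix a choice $o_0$. A seed is \emph{bound} if it is a point on a curve selected by $o_0$, or a dipole with label in $o_0$. Otherwise it is \emph{free}. By Lemma \ref{lem:geo}, the $x_e$ with $e \in E(o_0)$ depend only on bound seeds. For an edge set $T$ let $x(T) := \bigoplus_{e \in T} x_e$, and let $\xi(T)$ be the set of free seeds occurring in this linear form after cancellation.

\begin{lem}\label{lem:seeds}
  Consider a choice $o \supseteq o_0$ with $|o| < k$, and $T \sse E(o) \sm E(o_0)$. Call a cross \emph{used} if it is selected by $o$ and its curve contains an edge of $T$. Let $u(T)$ be the set of labels of used crosses which are not in $o_0$.
  \begin{enumerate}
  \item The points in $\xi(T)$ lie on used curves, and the dipoles in $\xi(T)$ have labels in $u(T)$.
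  \item For each $\lambda \in u(T)$, the set $\xi(T)$ contains a dipole with label $\lambda$, or a point on the curve of a used cross with label $\lambda$.
  \item The map $T \mapsto \xi(T)$ is injective. For any values of the bound seeds, the $x_e$ with $e \in E(o) \sm E(o_0)$ are independent and uniform.
  \end{enumerate}
\end{lem}
\begin{prf}
Used curves are disjoint from each other and from the curves selected by $o_0$. So their points are free, and the points in $\xi(T)$ are those in which exactly one edge of $T$ ends. With Part 3 of Lemma \ref{lem:geo} this gives Part 1.

For Part 2 assume there is no such point. Then every used curve with label $\lambda$ is entirely contained in $T$. Some cell on the line of $\lambda$ has a used cross. Since $|o| < k$, some other cell on this line has no selected cross. Thus there are two neighbouring cells on the line of which exactly one has a used cross. The dipole with label $\lambda$ between them is free and contains exactly one edge of $T$, so it is in $\xi(T)$.

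If $T \ne \emptyset$, then $u(T) \ne \emptyset$, and so $\xi(T) \ne \emptyset$. Part 3 follows by linearity.
\end{prf}

\subsection{Terms and inconsistent assignments}

A \textbf{term} $\tau$ consists of a choice $o_\tau$ and values $\tau(e) \in \{0,1\}$ for $e \in E(o_\tau)$. Its domain is that of $o_\tau$. For a subset $K$ of the domain, the \emph{restriction} $\tau|K$ keeps the labels with lines in $K$ and the values on the curves which they select; we say that $\tau$ \emph{extends} $\tau|K$. The term \emph{holds} if $x_e = \tau(e)$ for all $e \in E(o_\tau)$, and we write $\Pr[\tau]$ for the probability of this event.

Let $\Phi$ be a random term, with a uniform total choice and with values uniform subject to having odd sum. It defines a partial assignment $\vp_\Phi$, which sets $x_e := \Phi(e)$ on the selected curves and $z_v := 0$ for all squares $v$ outside the selected crosses. The equations of these squares add up to $x(E(o_\Phi)) = 0$. Therefore $\vp_\Phi$ has no extension to a solution.

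For a term $\tau$ with domain $K$, $|K| < k$, let $\beta(\tau)$ be the probability that $\Phi$ extends $\tau$. The values of $\Phi$ on a proper subset of its edges are uniform, and Lemma \ref{lem:seeds} with $o_0 = \emptyset$ gives $\Pr[\tau] = 2^{-|E(o_\tau)|}$. So
\begin{equation}\label{eq:beta}
  \beta(\tau) = m^{-|K|} \Pr[\tau].
\end{equation}

\section{Spread families of terms}
\label{sec:spread}

For a probability distribution $\mu$ on terms with a common domain, we write $\mu(\sigma)$ for the probability that a term drawn from $\mu$ extends $\sigma$.

\begin{lem}\label{lem:spread}
  Consider sets of lines $K_0 \sse K$ with $|K| < k$, a term $\rho$ with domain $K_0$, and a distribution $\mu$ on the extensions of $\rho$ with domain $K$. Assume
  \begin{equation}\label{eq:spread}
    \mu(\sigma) \le (64/m)^{|L|} \Pr[\sigma \mid \rho]
  \end{equation}
  for all $L \sse K \sm K_0$ and all extensions $\sigma$ of $\rho$ with domain $K_0 \cup L$. Then
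  \[
    \Pr[\text{no term in the support of $\mu$ holds} \mid \rho] \le 2^{-b}.
  \]
\end{lem}
\begin{prf}
Let $o_0 := o_\rho$. The bound seeds determine whether $\rho$ holds. So we fix any values of them for which it does, and prove the bound over the free seeds. We first show that a sparse random part of the support contains a true term with probability at least $1/2$, and then amplify.

\smallskip\noindent\emph{Step 1: Thinning.}
Call a label \emph{new} if its line is in $K \sm K_0$. Make each new label \emph{active} with probability $q := 1/(2b)$, independently of each other and of the seeds. Put $\eta_\lambda := 1/q - 1$ if $\lambda$ is active, and $\eta_\lambda := -1$ otherwise. Then $\EE\, \eta_\lambda = 0$ and $\EE\, \eta_\lambda^2 = 1/q - 1$. Define
\[
  Z := \sum_\tau \mu(\tau) \prod_{\lambda \in o_\tau \sm o_0} (1 + \eta_\lambda)
       \prod_{e \in E(o_\tau) \sm E(o_0)} \bigl(1 + (-1)^{x_e \oplus \tau(e)}\bigr),
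\]
where $\tau$ runs through the support of $\mu$. The summand of $\tau$ vanishes unless $\tau$ holds and all its new labels are active.

For a set $J$ of new labels let $\eta_J := \prod_{\lambda \in J} \eta_\lambda$. For a set $\xi$ of free seeds let $\chi_\xi$ be $-1$ raised to the sum of their bits. The functions $\eta_J \chi_\xi$ are pairwise orthogonal, and $(-1)^{x(T)} = \pm \chi_{\xi(T)}$ with a sign fixed by the bound seeds.

Multiply out the summand of $\tau$. Its monomials are indexed by $J \sse o_\tau \sm o_0$ and $T \sse E(o_\tau) \sm E(o_0)$. Grouping the monomials of all summands according to the choice $u = J \cup u(T)$, we get $Z = \sum_u Z_u$ with
\[
  Z_u = \sum_{\substack{J \sse u,\ T \sse E_u \\ J \cup u(T) = u}} c_u(T)\, \eta_J\, (-1)^{x(T)},
  \qquad
  c_u(T) := \sum_\sigma \mu(\sigma) \prod_{e \in T} (-1)^{\sigma(e)} .
\]
Here $E_u := E(o_0 \cup u) \sm E(o_0)$, and $\sigma$ runs through the extensions of $\rho$ with choice $o_0 \cup u$. In particular $Z_\emptyset = 1$. Let $\mu_u := \sum_\sigma \mu(\sigma)$.

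For fixed $u$ the monomials of $Z_u$ are orthogonal and $\Pr[\sigma \mid \rho] = 2^{-|E_u|}$, both by Part 3 of Lemma \ref{lem:seeds}. We have $\sum_{J \sse u} \EE\, \eta_J^2 = q^{-|u|}$. So Parseval's identity and \eqref{eq:spread} yield
\begin{equation}\label{eq:Zu}
  \EE\, Z_u^2 \le q^{-|u|} \sum_{T \sse E_u} c_u(T)^2
  = q^{-|u|}\, 2^{|E_u|} \sum_\sigma \mu(\sigma)^2
  \le \Bigl(\frac{64}{qm}\Bigr)^{|u|} \mu_u .
\end{equation}

\smallskip\noindent\emph{Step 2: The effect of crossings.}
Different $Z_u$ need not be orthogonal, because curves cross. Fix $J$ and $\xi$. Let $U$ be the set of those $u$ for which there is $T \sse E_u$ with $J \cup u(T) = u$ and $\xi(T) = \xi$. We claim
\begin{equation}\label{eq:kraft}
  \sum_{u \in U} 2^{-|u|} \le 1 .
\end{equation}
Consider the following random procedure, which depends only on $o_0$, $J$ and $\xi$. Start with the set $u'$ consisting of $J$ and the labels of the dipoles in $\xi$. While some point of $\xi$ lies on no curve selected by $o_0 \cup u'$, take the first such point in a fixed order. Pick uniformly one of the at most two curves through it, and add to $u'$ the labels of that cross which are not in $o_0$. Abort if there is no such curve, or if $o_0 \cup u'$ is not a choice. When no such point remains, output $u'$.

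Let $u \in U$, witnessed by $T$. By Part 1 of Lemma \ref{lem:seeds}, initially $u' \sse u$, and every point of $\xi$ lies on a used curve. Consider the run which always picks that curve. It maintains $u' \sse u$, and each step enlarges $u'$. So this run has at most $|u|$ steps and probability at least $2^{-|u|}$.

Its output is $u$. Indeed, let $\lambda \in u$ be missing initially. By Part 2 of Lemma \ref{lem:seeds}, some point of $\xi$ lies on the curve of a used cross with label $\lambda$. At the end this point also lies on a curve selected by $o_0 \cup u'$. Both curves are selected by $o_0 \cup u$, so by disjointness they coincide, and $\lambda \in u'$. Thus each $u \in U$ is output with probability at least $2^{-|u|}$, which proves \eqref{eq:kraft}.

By \eqref{eq:kraft} and Cauchy--Schwarz, $(\sum_{u \in U} a_u)^2 \le \sum_{u \in U} 2^{|u|} a_u^2$ for all reals $a_u$. We apply this to the coefficient of each $\eta_J \chi_\xi$ in $Z - 1 = \sum_{u \ne \emptyset} Z_u$. The $\mu_u$ for choices $u$ with a given domain sum to $1$, and $128/(qm) = 1/(3k)$. So \eqref{eq:Zu} gives
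\[
  \EE\, (Z-1)^2 \le \sum_{u \ne \emptyset} 2^{|u|}\, \EE\, Z_u^2
  \le \sum_{\emptyset \ne L \sse K \sm K_0} (3k)^{-|L|}
  \le e^{1/3} - 1 < \tfrac12 .
\]
Hence $Z = 0$ has probability at most $1/2$, over the active labels and the free seeds.

\smallskip\noindent\emph{Step 3: Amplification.}
Call a cross active if it has a new label and all its new labels are active. Let $I$ be the set of free seeds which are dipoles with active label or points on curves of active crosses. By Part 1 of Lemma \ref{lem:geo}, each free seed is in $I$ with probability at most $2q$. Given the active labels, $Z$ depends only on the seeds in $I$.

Let $B$ be the set of values of the free seeds for which no term of the support holds. Let $\delta$ be its density, where we may assume $\delta > 0$, and let $\delta_I$ be the density of its projection to $I$. Since $Z$ vanishes on $B$, it vanishes whenever the values on $I$ belong to this projection. So $\EE\, \delta_I \le 1/2$, and by convexity $\EE \log(1/\delta_I) \ge 1$.

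Let $Y$ be uniform on $B$, order the free seeds, and put $\Delta_j := 1 - H(Y_j \mid Y_{<j}) \ge 0$, where $H$ is entropy. By the chain rule $\sum_j \Delta_j = \log(1/\delta)$. Since conditioning does not increase entropy,
\[
  \log(1/\delta_I) \le |I| - H(Y_I) \le \sum_{j \in I} \Delta_j .
\]
Taking expectations yields $1 \le 2q \log(1/\delta)$, that is, $\delta \le 2^{-b}$.
\end{prf}

\section{No short AC-representations for doped grids}
\label{sec:lower}

\begin{thm}\label{thm:grid}
  We have $\log \cc(\DT(\Gamma_t)) = \Omega(t^{1/5} / (\log t)^{2/5})$. Hence every representation $F$ of $\DT(\Gamma_t)$ with relative w-hardness at most $\kappa$ satisfies
  \[
    \log \ell(F) = \Omega\Bigl( \frac{t^{1/5}}{\kappa\, (\log t)^{2/5}} \Bigr).
  \]
  With $\kappa = 1$ this applies to all AC-representations.
\end{thm}
\begin{prf}
Take the largest odd $k$ with $(k+1)P \le t$, so that $k = \Omega(t^{1/5}/(\log t)^{2/5})$. By Lemma \ref{lem:cc} it suffices to refute the existence of a conflict circuit with at most $2^k$ nodes. Suppose there is one. Its nodes $g$ can be evaluated on the random solution as well as on $\vp_\Phi$. Apart from $\Phi$, all terms below have fewer than $k$ labels.

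\smallskip\noindent\emph{Removing exceptional solutions.}
Start with the set $W$ of all values of the seeds. As long as there are a node $g$ and a term $\tau$ with
\[
  0 < \Pr[W \text{ and } g = 0 \mid \tau] \le 2^{-b},
\]
remove from $W$ all elements where $\tau$ holds and $g = 0$. Each pair $(g,\tau)$ is treated at most once. The terms with a given choice partition the probability space, and there are at most $(m+1)^{2k}$ choices. So by \eqref{eq:b} the final $W$ satisfies
\begin{equation}\label{eq:W}
  1 - \Pr[W] \le 2^{-b}\, 2^k (m+1)^{2k} \le \tfrac14 \cdot 4^{-k}.
\end{equation}
Say that $\tau$ \emph{secures} $g$ if $g = 1$ on all elements of $W$ where $\tau$ holds. It does so \emph{minimally} if no proper restriction of $\tau$ secures $g$.

\smallskip\noindent\emph{Large minimal terms are rare.}
Fix $g$ and a set $K$ of fewer than $k$ lines. Let $M$ be the set of terms with domain $K$ which secure $g$ minimally, and let $\beta(M) := \sum_{\tau \in M} \beta(\tau)$. We claim
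\begin{equation}\label{eq:M}
  \beta(M) \le 64^{-|K|}.
\end{equation}
Otherwise let $\mu_0$ be the distribution on $M$ proportional to $\beta$. Among all terms $\rho$ with some domain $K_0 \sse K$, choose one which maximises
\[
  R(\rho) := \frac{\mu_0(\rho)}{64^{|K_0|}\, \beta(\rho)} .
\]
The empty term has $R = 1$, while terms with domain $K$ have $R < 1$. So $\rho$ is a proper restriction of an element of $M$.

Let $\mu$ be $\mu_0$ conditioned on extending $\rho$. For an extension $\sigma$ of $\rho$ with domain $K_0 \cup L$, where $L \sse K \sm K_0$, maximality and \eqref{eq:beta} give
\[
  \mu(\sigma) = \frac{\mu_0(\sigma)}{\mu_0(\rho)}
  \le 64^{|L|}\, \frac{\beta(\sigma)}{\beta(\rho)}
  = (64/m)^{|L|} \Pr[\sigma \mid \rho].
\]
On elements of $W$ with $g = 0$ no term of $M$ holds. So Lemma \ref{lem:spread} yields $\Pr[W \text{ and } g = 0 \mid \rho] \le 2^{-b}$. By construction of $W$ this probability is then $0$. Thus $\rho$ secures $g$, contradicting minimality. This proves \eqref{eq:M}.

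\smallskip\noindent\emph{Choosing the partial assignment.}
There are $4^k$ sets of lines. By \eqref{eq:M}, the probability that some $\Phi|K$ with $w < |K| \le 2w$ secures some node minimally is at most $2^k \cdot 4^k \cdot 64^{-(w+1)} = 1/8$.

For a given choice, the terms which hold nowhere on $W$ have total probability at most $1 - \Pr[W]$. So by \eqref{eq:beta} and \eqref{eq:W}, the probability that some $\Phi|K$ with $|K| \le w$ holds nowhere on $W$ is at most $1/4$. Fix $\Phi$ for which neither event occurs.

\smallskip\noindent\emph{Induction over the circuit.}
We show that every node with value $1$ on $\vp_\Phi$ is secured by some $\Phi|K$ with $|K| \le w$.
\begin{itemize}
\item The constant $1$ is secured by the empty term.
\item If an input $[z_v = 0]$ has value $1$, then $v$ lies outside the selected crosses and so is not a terminal. By \eqref{eq:z} the empty term secures this input. No input $[z_v = 1]$ has value $1$.
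\item If an input $[x_e = \ve]$ has value $1$, then $e$ lies on a selected curve. Let $K$ consist of the row and the column of its cell.
\item For an or-node use the set $K$ of a predecessor with value $1$.
\item For an and-node let $K_1, K_2$ be the sets of its predecessors. Then $\Phi|(K_1 \cup K_2)$ secures the node, and $|K_1 \cup K_2| \le 2w < k$. Some restriction of this term secures the node minimally, and by the choice of $\Phi$ it has at most $w$ labels.
\end{itemize}
The output has value $1$ on $\vp_\Phi$, so it is secured by some $\Phi|K$ with $|K| \le w$. This term holds for some element of $W$. Thus the circuit outputs $1$ on a solution, a contradiction.
\end{prf}

\section{Representations in $\PC$}
\label{sec:upper}

\subsection{Planar systems without doping}

The following is the familiar use of transitivity constraints for equivalence reasoning; compare \cite{LJN12}.

\begin{lem}\label{lem:pot}
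  Let $V$ be a finite set, and let each variable $x$ of a system $S$ be assigned $f(x), g(x) \in V$. Suppose the solutions of $S$ are exactly the assignments $x = p_{f(x)} \oplus p_{g(x)}$ for $p \in \{0,1\}^V$. Then $S$ has a representation in $\PC$ of length $O(|V|^3 + |\var(S)|)$.
\end{lem}
\begin{prf}
Take a variable $y_{fg}$ for each two-element subset of $V$, and the equation $y_{fg} \oplus y_{gh} \oplus y_{fh} = 0$ for each three-element subset. The solutions are the assignments $y_{fg} = p_f \oplus p_g$. Add $x = y_{f(x)g(x)}$, or $x = 0$ if $f(x) = g(x)$, and apply $X_0$.

Suppose propagation after some partial assignment ends without conflict. Then each $x$ is assigned iff its $y$-variable is. The assigned $y$-variables form disjoint cliques on $V$, and on each clique their values come from some $p$. Combining these gives a solution. Complementing $p$ on one clique, possibly a singleton, preserves the assigned variables and flips all $y$-variables leaving that clique. So no remaining variable is forced.
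\end{prf}

In a plane graph the edge sets with all degrees even are the boundaries of sets of faces. Taking $V$ as the set of faces we obtain:

\begin{corol}\label{cor:planar}
  For a planar graph $G$ with $n$ edges, $\Ts(G)$ has a representation in $\PC$ of length $O(n^3)$.
\end{corol}

\begin{examp}\label{exp:three}
  For a cubic graph $G$ on $n$ vertices let $S$ consist of the equations $x_u \oplus x_v = 0$ for the edges $uv$. Each variable occurs three times, and for expanders $\tw(S) = \Omega(n)$. Yet $\D(S)$ has a representation in $\PC$ of length $O(n^3)$: apply Lemma \ref{lem:pot} with $V = V(G) \cup \{*\}$, $x_v = p_v \oplus p_*$ and $z_{uv} = p_u \oplus p_v$.
\end{examp}

\subsection{Bounded treewidth}

We use two known results. A clause-set $F$ whose primal graph has treewidth $t$ has a DNNF of size $2^{O(t)} \ell(F)^{O(1)}$, and variables can be projected away from a DNNF without increasing its size \cite{Dar01}. A function given by a DNNF has a representation in $\PC$ of size polynomial in the size of the DNNF and the number of variables \cite{KS19}.

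\begin{lem}\label{lem:twup}
  Every satisfiable system $S$ has a representation in $\PC$ of length $2^{O(\tw(S))} \ell(S)^{O(1)}$.
\end{lem}
\begin{prf}
Take a rooted binary tree decomposition of the incidence graph, of width $\tw(S)$ and with $O(\ell(S))$ nodes. By duplicating bags, assign each variable occurrence to a node of its own, whose bag contains the variable and the equation.

For each node and each equation in its bag, introduce a variable for the sum of the occurrences of that equation assigned at or below the node. It is defined, from the variables of the children and at most one occurrence, by an equation of length at most $4$. At the topmost node of an equation, set this variable to the right-hand side. Applying $X_0$ gives a representation of $S$ of polynomial length and primal treewidth $O(\tw(S))$. Now use the two results above.
\end{prf}

\section{Treewidth governs doped read-twice systems}
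\label{sec:tw}

By the grid-minor theorem in the form of \cite{CT21}, a graph of treewidth $t$ has a minor $\Gamma_r$ with $r = \Omega(t^{1/9} / (\log t)^{O(1)})$.

\begin{thm}\label{thm:tw}
  There is a constant $t_0$ such that for every read-twice system $S$ with $t := \tw(S) \ge t_0$ the following holds.
  \begin{enumerate}
  \item Every representation of $\D(S)$ with relative w-hardness at most $\kappa$ has length at least $2^{t^{1/46}/\kappa}$.
  \item $\D(S)$ has a representation in $\PC$ of length $2^{O(t)} \ell(S)^{O(1)}$.
  \end{enumerate}
\end{thm}
\begin{prf}
Let $G$ be the graph whose vertices are the equations of $S$ and whose edges are the variables occurring twice. The incidence graph of $S$ is a subdivision of $G$ with leaves attached, so $G$ has treewidth $t$ once $t \ge 3$. In $\D(S)$, set to $0$ the variables of $S$ which occur only once. Up to complementing doping variables, the result is $\DT(G)$. By Lemma \ref{lem:minor}, the grid-minor theorem and Theorem \ref{thm:grid}, we get $\log \cc(\D(S)) \ge t^{1/45-o(1)}$. Lemma \ref{lem:cc} yields Part 1.

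Doping only attaches leaves to the incidence graph, and $\D(S)$ is satisfiable. So Part 2 follows from Lemma \ref{lem:twup}.
\end{prf}

\begin{corol}
  Fix one of the following meanings of ``good'': in $\PC$, or AC, or of relative w-hardness at most $\kappa$ for a fixed $\kappa \ge 1$.
  \begin{enumerate}
  \item For a class of read-twice systems $S$, the systems $\D(S)$ have good representations of quasi-polynomial length iff $\tw(S)$ is bounded by a polynomial in $\log \ell(S)$.
  \item For a minor-closed class of graphs $G$, the systems $\DT(G)$ have good representations of polynomial length iff the class has bounded treewidth. Otherwise infinitely many of them need length $2^{n^{1/10-o(1)}}$, where $n$ is the number of variables.
  \end{enumerate}
\end{corol}
\begin{prf}
Part 1 follows from Theorem \ref{thm:tw} and Lemma \ref{lem:twup}. For Part 2, a minor-closed class of unbounded treewidth contains all grids, and $\DT(\Gamma_t)$ has $\Theta(t^2)$ variables. So Theorem \ref{thm:grid} applies.
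\end{prf}

Finally we return to undoped systems. An \emph{apex graph} is a graph which becomes planar by deleting one vertex. The \emph{odd-factor function} of a graph $H$ says of a set of edges of $H$ whether it has a subset in which every vertex of $H$ has odd degree.

\begin{corol}
  There are simple apex graphs $G$ and $H$, with arbitrarily large numbers $n$ of vertices, such that:
  \begin{enumerate}
  \item every AC-representation of $\Ts(G)$ has length at least $2^{n^{1/10-o(1)}}$;
  \item every monotone circuit for the odd-factor function of $H$ has size at least $2^{n^{1/10-o(1)}}$.
  \end{enumerate}
\end{corol}
\begin{prf}
Obtain $G$ by joining a new vertex to all vertices $v$ of $\Gamma_t$, and name the new edge variables $z_v$. The equation of the new vertex is the sum of the others. So $\Ts(G)$ is equivalent to $\DT(\Gamma_t)$, which gives Part 1.

Subdivide each edge $e$ of $G$ into two edges $e^0, e^1$, and encode an assignment $x$ by the edge set $\{e^{x_e} : e \in E(G)\}$. The solutions of $\Ts(G)$ correspond exactly to the edge sets with odd degree at each subdividing vertex and with a certain fixed parity at each old vertex. Attach a leaf to each vertex where this parity is even. The result $H$ is an apex graph with $\Theta(t^2)$ vertices.

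Given a partial assignment $\vp$, delete $e^{1-\ve}$ from $H$ whenever $\vp(x_e) = \ve$. An odd factor remains iff $\vp$ extends to a solution. So in a monotone circuit for the odd-factor function we can fix the leaf edges to $1$ and dualise, obtaining a conflict circuit for $\DT(\Gamma_t)$ of the same size. Now apply Theorem \ref{thm:grid}.
\end{prf}

\section{Conclusion and open problems}
\label{sec:open}

Doping can turn a read-twice system with a cubic representation in $\PC$ into one whose AC-representations all have size $2^{n^{\Omega(1)}}$. For doped read-twice systems, no use of auxiliary variables beats a tree decomposition by more than a polynomial in the exponent.

Our exponents are not tight. For $\DT(\Gamma_t)$ the bounds are $2^{t^{1/5-o(1)}}$ and $2^{O(t)}$. We lose in Lemma \ref{lem:spread}, which needs about $k^2 \log k$ labels per line, and again by giving each pair of labels its own curve. For general graphs the grid-minor theorem adds a further loss. We expect the upper bound to be the truth.

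\begin{conj}
  For read-twice systems $S$, every AC-representation of $\D(S)$ has length $2^{\Omega(\tw(S))}$.
\end{conj}

With three occurrences per variable, Example \ref{exp:three} shows that treewidth no longer determines the cost of doping. It is open which parameter does.

\end{document}
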